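# The Threshold for Deep Complete Checks in Cumulative Knowledge Processes, and Why More Checking Can Hurt

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cumulative knowledge process, each new unit of knowledge builds on earlier units, may be wrong, and occasionally checks its ancestors. Brandenberger, Marcussen, Mossel and Sudan (COLT 2024) gave sufficient conditions for errors to be eliminated and for errors to survive. They asked where the transition lies, and conjectured that more frequent checking never hurts.

We locate the transition for their Complete checking mechanism, with no adversary and at all sufficiently large constant depths. For every regular attachment function and every bounded distribution of the number of parents, we give an explicit number $R$. A corpus grown from a single error dies out if $R<1$ and survives with positive probability if $R>1$.

The same number governs valid knowledge when new errors keep arriving. If $R<1$, a constant fraction of all units is valid, at every error rate below one. If $R>1$, attachment is sublinear and units have at least two parents, then with positive probability only finitely many valid units are ever produced. For uniform attachment with a fixed number $m\ge3$ of parents this collapse is almost sure, and the critical checking probability is asymptotic to $e^{-m}$.

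Finally, we disprove the monotonicity conjecture. When the number of parents is random, raising the checking probability can switch the process between elimination and survival arbitrarily many times.

## 1. Introduction

How much checking does a growing literature need in order to keep producing correct results? A result is valid only if everything beneath it is valid. When results have several prerequisites, undetected mistakes can therefore spread faster than the literature grows.

Ben-Eliezer, Mikulincer, Mossel and Sudan [BEMMS23] modelled this question on growing trees. Brandenberger, Marcussen, Mossel and Sudan [BMMS24] extended the model to several parents and to general attachment rules. Both papers show that frequent checks of bounded depth remove errors, and that rare checks can fail. A wide range of parameters is left undecided. In [BMMS24] it is conjectured that this range contains a phase transition and that elimination is monotone in the checking parameters. Monotonicity is proved there for a tree grown from one error.

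This paper gives an exact criterion for the most thorough mechanism of [BMMS24], at large constant depth. The criterion shows that very little checking can be enough. It also shows that additional checking can destroy a process that was producing valid knowledge at a linear rate.

### 1.1 The family of processes

We use the processes of [BMMS24] without adversarial steps. Section 2 gives the details.

A *cumulative knowledge process* (CKP) grows a directed acyclic graph. A new node draws its number of parents from a bounded random variable $M\ge1$. It then picks the parents independently among the *live* nodes, those not yet proclaimed false (PF). A node with $d$ live children has weight $\mathbf a(d)$. The attachment function is *regular*: for some $b\ge0$,
$$\mathbf a(0)=1,\qquad 0\le \mathbf a(d+1)-\mathbf a(d)\le b .$$
The condition $\mathbf a(0)=1$ is only a normalization. Uniform attachment is $\mathbf a\equiv1$, and preferential attachment is $\mathbf a(d)=d+1$. We call $\mathbf a$ *sublinear* if $\mathbf a(d)=o(d)$.

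The new node's own derivation is wrong (label CF) with probability $\epsilon$ and correct (label CT) otherwise. A node is *False* if it or an ancestor was born CF, and *True* otherwise.

Each edge of the new node independently triggers a check with probability $p\in(0,1)$. Under the **Complete** mechanism, the check inspects the new node and everything within $k$ steps above it through that edge. It marks as PF the errors it finds and their inspected descendants.

The *general CKP* starts from one CT node. The *simple CKP* starts from one CF node and has $\epsilon=0$. In the simple CKP, the error is *eliminated* if almost surely all nodes are eventually PF. Otherwise it *survives*.

### 1.2 Main results

Grow a tree from one vertex, with no checks, attaching each new vertex according to $\mathbf a$. Let $\pi_n$ be the probability that the $n$-th added vertex attaches to the initial vertex, and set
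$$D(z)=\sum_{n\ge1}\pi_n\Big(\frac z{1+z}\Big)^n .$$
Then $D(z)=\log(1+z)$ for uniform attachment and $D(z)=\sqrt z\arctan\sqrt z$ for preferential attachment. Define
$$\nu=\mathbf E\{(1-p)^M\},\qquad \beta=\mathbf E\{M(1-p)^M\},\qquad \gamma=p\,\mathbf E\{M\},$$
and
$$R=\frac{\nu}{\beta}\,D\Big(\frac\beta\gamma\Big). \tag{1}$$
For given $\mathbf a$ and $M$, only finitely many $p$ have $R=1$. Checks are Complete unless another mechanism is named.

**Theorem 1 (Elimination and survival).** *Let $\mathbf a$ be regular, $M$ bounded and $p\in(0,1)$. There is $k_0$ such that the following holds in the simple CKP for every $k\ge k_0$.*

*(a) If $R<1$, the error is eliminated.*

*(b) If $R>1$, the error survives.*

*If $M$ is constant, (b) holds for every $k\ge1$, and also for the Exhaustive BFS and Parent-wise BFS mechanisms of [BMMS24].*

When $M\equiv m$, we have $R=D((1-p)^m/p)/m$. This is strictly decreasing in $p$, so there is a single critical value $p_c$. For uniform attachment it solves
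$$(1-p_c)^m=(e^m-1)\,p_c,$$
so $p_c\sim e^{-m}$ as $m\to\infty$. The table compares $p_c$ with the large-depth bounds of [BMMS24]. The earlier survival bounds shown are those for Exhaustive and Parent-wise BFS.

| attachment | $m$ | earlier survival bound | $p_c$ | earlier elimination bound |
|---|---|---|---|---|
| preferential | 2 | 0.083 | **0.190** | 0.789 |
| preferential | 5 | 0.017 | **0.053** | 0.706 |
| uniform | 2 | none | **0.121** | 0.692 |
| uniform | 5 | none | **0.0066** | 0.474 |

The next theorem concerns the question that motivates the model: whether valid knowledge keeps accumulating while errors keep arriving. Let $T_t$ be the number of True nodes at time $t$.

**Theorem 2 (Growth or collapse of valid knowledge).** *Consider the general CKP with $\mathbf a$ regular, $M$ bounded and $p,\epsilon\in(0,1)$.*

*(a) If $R<1$, there are $k_0$ and $c>0$, independent of $\epsilon$, such that for every $k\ge k_0$,*
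$$\liminf_{t\to\infty}T_t/t\ge c(1-\epsilon)\quad\text{almost surely.}$$

*(b) If $R>1$, $M\ge2$ and $\mathbf a$ is sublinear, then for all large $k$, with positive probability only finitely many True nodes are ever created.*

*(c) If $R>1$, $\mathbf a\equiv1$ and $M\equiv m\ge3$, then for every $k\ge1$, almost surely only finitely many True nodes are created.*

Thus for uniform attachment with $m\ge3$ parents and deep checks, the amount of valid knowledge jumps at $p_c$ from finite to linear. The location of the jump does not depend on the error rate.

When $M$ is random, $R$ need not be monotone in $p$.

**Theorem 3 (More checking can hurt).** *Let $\mathbf a$ be regular, and either affine or sublinear. For every $n$ there are a bounded $M\ge2$, a depth $k_0$ and probabilities $p_1<\dots<p_{2n}$ with the following property. For every $k\ge k_0$, the error in the simple CKP is eliminated at $p_1,p_3,\dots$ and survives at $p_2,p_4,\dots$.*

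*If $\mathbf a$ is sublinear, the general CKP alternates in the same way between the conclusions of Theorem 2(a) and 2(b), for every $\epsilon\in(0,1)$.*

This refutes the monotonicity conjecture of [BMMS24], for both uniform and preferential attachment. It also shows that a single critical checking probability need not exist.

For a concrete example, take uniform attachment. Let 99% of the nodes have two parents, and let the other 1% be "surveys" with 1000 parents. Formula (1) gives:

| $p$ | $10^{-6}$ | $10^{-4}$ | $10^{-2}$ | $10^{-1}$ |
|---|---|---|---|---|
| $R$ | 1.15 | 0.83 | 1.42 | 0.42 |

At $p=10^{-4}$ and large depth, valid knowledge almost surely grows linearly. With a hundred times as much checking, it may stop growing altogether. The reason is that a live survey lets one later check reach many errors. At $p=10^{-4}$ most False surveys stay live at birth. At $p=10^{-2}$ nearly all are withdrawn at once.

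### 1.3 Related work

**Cumulative knowledge processes.** The closest results are those of [BMMS24], whose stated survival theorems for regular attachment do not cover Complete checks. That paper also bounds the expected number of undetected False nodes relative to True nodes, under a condition that requires $p\ge4/5$. Theorem 2(a) gives an almost sure lower bound on True nodes whenever $R<1$. It does not assert that False nodes are rare. Our depth potential is a variant of the exponential potentials of [BEMMS23, BMMS24]. We add a second-moment estimate in order to obtain pathwise bounds.

**Contact tracing.** With one parent, checking resembles backward contact tracing. The idea of computing an individual's mean number of offspring from detections among its descendants appears in Müller, Kretzschmar and Dietz [MKD00]. Bertoin [Ber23] and Bansaye, Gu and Yuan [BGY21] study trees whose clusters are isolated at a rate proportional to their size. The latter paper finds a related paradox: faster infection can lower the growth rate. Summing expected future offspring is also a classical way to build martingales for branching processes [Ner81]. These works rely on the branching property, which fails when nodes have several parents.

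### 1.4 Open problems

**Other parameters.** We do not treat $R=1$, the exact threshold at small depth, or monotonicity in $k$. We also do not determine when every individual error is eliminated in the general CKP.

**Other mechanisms.** The exact thresholds for mechanisms that stop at the first error remain unknown.

**Collapse.** Does Theorem 2(c) hold for $m=2$? What is the collapse threshold under preferential attachment? There, True nodes gain weight from False children, and the threshold may differ from $R=1$.

### 1.5 Proof sketches

**The criterion.** Suppose almost all weight lies on False nodes and checks are deep. A newborn then stays live essentially only when none of its edges checks. So a node that stays live has $\beta/\nu$ parents on average.

Now fix a False node. Its descendants receive live children and checks in the ratio $\beta:\gamma$, and the first such check removes it. Until then its descendants form an ordinary attachment tree, whatever happens elsewhere in the graph. So it has $D(\beta/\gamma)$ children on average. Each edge has one parent and one child, and $R$ is the ratio of these two ways of counting edges.

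**Theorems 1 and 2.** We turn this count into a potential that sums expected future children. Its drift is approximately $\beta(R-1)$. The main error terms are the weight of True nodes and the weight of False nodes far from any detectable error. A second potential shows that the latter is small on average.

If $R<1$, a nonnegative potential cannot decrease forever, so either the process stops or True nodes hold a constant share of the weight. If $R>1$, the potential can grow linearly and dilute the True nodes.

**Theorem 3.** Nodes with $L$ parents stop contributing to $\beta$ once $p$ is well above $1/L$. Placing $M$ on widely separated scales makes $R$ cross $1$ repeatedly.

## 2. The processes and their checks

Let $m$ be the largest value of $M$. The degree of a node is its number of edges to live children. Write $\omega(w)=\mathbf a(\deg w)\ge1$ for the weight of a live node and $\omega(S)$ for the weight of a set. Let $Z_t$ be the total live weight at time $t$, and let $y_t$ be the fraction of it on True nodes.

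If $Z_t=0$, the process has stopped, and we set all weight fractions to zero. Otherwise a node $v$ is added. Its $M$ edges *land* on independent parents $u_1,\dots,u_M$, each with law $\omega(\cdot)/Z_t$. The label of $v$ and the checking coins are independent of these choices.

A live node is *minimal false* if it is CF or has a PF parent. A checking edge that lands on $u$ inspects $v$ and all nodes at most $k-1$ edges above $u$. Every inspected minimal false node is marked PF, along with its inspected descendants.

Call a live node *exposed* if a path of live nodes with at most $k-1$ edges leads down to it from a minimal false node. Allowing PF nodes on the path would give the same notion, since one can start the path just after its last PF node. We use three properties of the mechanism.

* **(P1)** The new node is marked if and only if it is CF and some edge checks, or some checking edge lands on an exposed node.
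* **(P2)** An older node is marked only if it is False and lies at most $k-1$ edges above the landing point of a checking edge.
* **(P3)** Suppose a live path with at most $k-1$ edges starts at a minimal false node, and a checking edge lands on its lower end. Then the whole path is marked.

Exhaustive BFS and Parent-wise BFS use the same coins but stop searching earlier. They satisfy (P1) and (P2).

Let $\sigma_t$ be the weight fraction of exposed nodes, so $\sigma_t\le1-y_t$. By (P1), the new node stays live with probability
$$\nu_t=\mathbf E\{(1-\epsilon)(1-p\sigma_t)^M+\epsilon(1-p)^M\},$$
and it is True with probability $\chi_t=(1-\epsilon)\mathbf E\{y_t^M\}$. These expectations are over $M$ only.

For a live node $x$, count the non-checking edges that land on $x$ and whose new node stays live. The expected count is $\beta_t\,\omega(x)/Z_t$, where
$$\beta_t=(1-p)\,\mathbf E\big\{M\big[(1-\epsilon)(1-p\sigma_t)^{M-1}+\epsilon(1-p)^{M-1}\big]\big\}.$$
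This uses (P1): the fate of the new node does not depend on where its non-checking edges land. We have
$$0\le\nu_t-\nu\le m(1-\sigma_t),\qquad 0\le\beta_t-\beta\le m^2(1-\sigma_t). \tag{2}$$

**The function $D$.** Since $1/((1+b)n)\le\pi_n\le1$, the function $D$ is analytic and strictly increasing on $(0,\infty)$, is unbounded, and satisfies $D(z)\le z$. Hence $R$ is analytic in $p$, tends to $\infty$ as $p\to0$, and tends to $0$ as $p\to1$. It therefore equals $1$ at only finitely many points.

For uniform attachment, $\pi_n=1/n$. For preferential attachment, the total weight after $j$ insertions is $2j+1$, which gives $\pi_{j+1}=(2j)!!/(2j+1)!!$. The formulas in Section 1.2 follow from the power series of $-\log(1-x)$ and $\arcsin(x)/\sqrt{1-x^2}$.

**Martingales.** Write $\mathbf E_t$ for expectation given the history up to time $t$, and $\Delta X=X_{t+1}-X_t$. We drop the subscript $t$ where no confusion can arise.

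**Lemma 4.** *Let $N_t$ be a martingale with $N_0=0$ and $\mathbf E N_t^2\le C(n+t)$, where $n\ge1$. Then $N_t/t\to0$ almost surely, and for every $\eta>0$,*
$$\mathbf P\{\exists t:|N_t|>\eta(n+t)\}\le 4C/(\eta^2n).$$

*Proof.* By Doob's inequality, a violation with $2^jn\le n+t<2^{j+1}n$ has probability at most $2C/(\eta^22^jn)$. Sum over $j\ge0$ for the bound, and apply Borel–Cantelli for the limit. ∎

## 3. Proof of Error Elimination

We introduce two potentials and then prove Theorems 1(a) and 2(a). Both potentials are used again in Section 4.

### 3.1 The depth potential

If a False node has a False parent, call the first such parent its *guide*. Join each live False node to its guide whenever the guide is live. This gives a forest, whose trees we call *clusters*. The top node of a cluster is minimal false: either its guide is PF, or it has no guide and is therefore CF.

Let $|w|$ be the distance from $w$ to the top of its cluster. Let $\zeta_t(h)$ be the weight fraction of live False nodes with $|w|\ge h$. Nodes with $|w|<k$ are exposed, so
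$$1-\sigma_t\le y_t+\zeta_t(k). \tag{3}$$
For a cluster $\mathcal C$ and for $j=1,2$, define
$$\Phi(\mathcal C)=\sum_{w\in\mathcal C}\omega(w)2^{|w|},\qquad \Phi_j=\sum_{\mathcal C}\Phi(\mathcal C)^j .$$

**Lemma 5 (Deep nodes are rare).** *There are $J$ and $C_0$, depending only on $b,m,p$, such that the following holds for $k\ge J$ and every $h$. Start from a state with $\Phi_2\le n$, where $n\ge1$. Then almost surely*
$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\zeta_s(h)\le C_02^{-h}.$$
*Moreover, with probability $1-O(1/n)$, we have $\sum_{s<t}\zeta_s(h)\le C_02^{-h}(n+t)$ for all $t$.*

*Proof.* Let $W(\mathcal C)\ge1$ be the weight of the nodes of $\mathcal C$ with $|w|<k$. Let $E_{\mathcal C}$ be the event that the first edge checks and lands on one of them. These events are disjoint, and $E_{\mathcal C}$ has probability $pW(\mathcal C)/Z$. Put
$$Q_j=\frac1Z\sum_{\mathcal C}W(\mathcal C)\Phi(\mathcal C)^j,\qquad X_{\mathcal C}=(b+2)\sum_{i:\,u_i\in\mathcal C}2^{|u_i|}.$$

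*One step.* Attaching the new node raises $\Phi(\mathcal C)$ by at most $X_{\mathcal C}$. It may instead create a new cluster, of potential $1$. Marking nodes splits clusters and increases no weight or depth.

On $E_{\mathcal C}$, the new node and the top of $\mathcal C$ are both marked. Every remaining node of $\mathcal C$ then loses depth, so the pieces of $\mathcal C$ have total potential at most $\Phi(\mathcal C)/2$. In all cases, the pieces contribute at most
$$(\Phi(\mathcal C)+X_{\mathcal C})^j-\tfrac12\Phi(\mathcal C)^j\mathbf 1_{E_{\mathcal C}}$$
to the new value of $\Phi_j$.

Let $B=(b+2)m$ and $B'=B(B+2)$. Then $X_{\mathcal C}\le B\Phi(\mathcal C)$ and $\mathbf E_tX_{\mathcal C}\le B\Phi(\mathcal C)/Z$. Hence
$$\mathbf E_t\Delta\Phi_j\le1+\frac1Z\sum_{\mathcal C}\Phi(\mathcal C)^j\Big(B'-\frac p2W(\mathcal C)\Big).$$

Take $J=\lceil4B'/p\rceil$. If $W(\mathcal C)\ge J$, the last factor is at most $-pW(\mathcal C)/4$. If $W(\mathcal C)<J\le k$, then $\mathcal C$ has no node of depth $J-1$ or more, so $\Phi(\mathcal C)\le J2^J$. There are at most $Z$ clusters. With $C_1=1+B'(J2^J)^2$, we obtain
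$$\mathbf E_t\Delta\Phi_j\le C_1-\tfrac p4Q_j. \tag{4}$$
Set $Q_j=0$ once the process has stopped. Summing (4) for $j=2$ gives
$$\sum_{s<t}\mathbf E\,Q_2(s)\le\tfrac4p(n+C_1t). \tag{5}$$

*Concentration.* Let
$$\xi_t=1+\sum_{\mathcal C}X_{\mathcal C}-\tfrac12\sum_{\mathcal C}\Phi(\mathcal C)\mathbf 1_{E_{\mathcal C}},$$
with $\xi_t=0$ once the process has stopped. The calculation above shows that $\Delta\Phi_1\le\xi_t$ and $\mathbf E_t\xi_t\le C_1-pQ_1/4$. By Cauchy–Schwarz,
$$\mathbf E_t\Big(\sum_{\mathcal C}X_{\mathcal C}\Big)^2\le\frac{B^2}Z\sum_{\mathcal C}\sum_{w\in\mathcal C}\omega(w)4^{|w|}\le B^2Q_2.$$
Since the events $E_{\mathcal C}$ are disjoint, it follows that $\mathbf E_t\xi_t^2\le3+3(B^2+1)Q_2$.

By (5), Lemma 4 applies to $N_t=\sum_{s<t}(\xi_s-\mathbf E_s\xi_s)$. Initially $\Phi_1\le\Phi_2\le n$, and $\Phi_1$ stays nonnegative. Therefore
$$\tfrac p4\sum_{s<t}Q_1(s)\le n+C_1t+N_t.$$
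Finally $\zeta_s(h)\le2^{-h}Q_1(s)$, so both claims hold with $C_0=4(C_1+1)/p$. ∎

### 3.2 The future-children potential

Fix an integer $K\ge1$. Consider a False node $w$ that is not marked at birth. Its *family* $F(w)$ consists of $w$ and those of its descendants that were not marked at birth. The node $w$ is *active* from its birth until the first step in which one of the following occurs:

1. at least two edges of the new node land in $F(w)$;
2. exactly one edge lands in $F(w)$, and that edge checks;
3. $F(w)$ reaches $K+1$ nodes.

Live False nodes that are not active are called *inactive*.

While $w$ is active, $F(w)$ is a tree of at most $K$ live nodes, and their degrees in this tree equal their degrees in the process. Indeed, by (P2), a member can be marked only if a checking edge lands on it or on one of its live descendants. All of these belong to $F(w)$. Also, each member other than $w$ was attached to $F(w)$ by exactly one edge. In particular,
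$$\omega(F(w))\le(1+b)K. \tag{6}$$

Let $\rho=\beta/(\beta+\gamma)$ and $D_K=\sum_{n\le K}\pi_n\rho^n$, so that $D_K\uparrow D(\beta/\gamma)$. Given $A\ge0$, define $\phi$ on rooted trees with at most $K+1$ nodes. Put $\phi(F)=A$ if $|F|=K+1$, and otherwise
$$\phi(F)=\rho\sum_{x\in F}\frac{\omega(x)}{\omega(F)}\big(\mathbf 1_{\{x\text{ is the root}\}}+\phi(F+x)\big). \tag{7}$$
Here $F+x$ is $F$ with a new leaf attached to $x$. Unrolling (7) shows that $0\le\phi\le K+A$, and that the one-node tree has value $D_K+A\rho^K$.

The potential is
$$\sum_{w\text{ active}}\phi(F(w))+A\cdot\#\{\text{inactive nodes}\}.$$
We write $V^-$ for this quantity when $A=0$, and $V^+$ when $A=\beta/p$.

A node belongs to at most $\sum_{i<K}m^i$ active families, and one step marks at most $\sum_{i\le k}m^i$ nodes. So both potentials have bounded increments.

**Lemma 6 (Drift).** *There is $C$, depending on $\mathbf a,M,p,K$ but not on $k$ or $\epsilon$, such that whenever $Z_t>0$,*
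$$\mathbf E_t\Delta V^-\ge(\nu_t-\chi_t)D_K-\beta_t(1-y_t)-C/Z_t. \tag{8}$$
*If $k\ge K$, then with $A=\beta/p$,*
$$\mathbf E_t\Delta V^+\le\nu(D_K+A\rho^K)-\beta+C\big(y_t+\zeta_t(k-K)+1/Z_t\big). \tag{9}$$
*Inequality (8) uses only (P1) and (P2).*

*Proof.* We treat active nodes, inactive nodes and the new node separately. Implied constants do not depend on $k$ or $\epsilon$.

*Active nodes.* Let $w$ be active and $F=F(w)$. By (6), two or more edges land in $F$ with probability $O(Z^{-2})$. Outside that event, the term of $w$ can change in only two ways.

* A single non-checking edge lands on some $x\in F$, and the new node stays live. This has probability $\beta_t\omega(x)/Z+O(Z^{-2})$. The term becomes $\phi(F+x)$.
* A single checking edge lands in $F$. This has probability $\gamma\omega(F)/Z+O(Z^{-2})$. The term becomes $0$ if $w$ is marked and $A$ otherwise.

In the second case, suppose $|w|\le k-K$. The live path from the top of the cluster of $w$, through $w$, to the landing point has at most $k-1$ edges. So $w$ is marked, by (P3). This observation is not needed when $A=0$.

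Since $1/\rho-1=\gamma/\beta$, the recursion (7) can be written as
$$\sum_{x\in F}\omega(x)\big(\phi(F+x)-\phi(F)\big)=\frac\gamma\beta\,\omega(F)\phi(F)-\omega(w).$$
The expected change in the term of $w$ is therefore
$$-\frac{\beta_t\,\omega(w)}Z+\gamma\Big(\frac{\beta_t}\beta-1\Big)\frac{\omega(F)\phi(F)}Z+e_w+O(Z^{-2}), \tag{10}$$
where $0\le e_w\le A\gamma\,\omega(F)Z^{-1}\mathbf 1_{\{|w|>k-K\}}$.

Let $\alpha\le1-y$ be the weight fraction of active nodes. There are at most $Z$ of them. By (2), the second term of (10) is nonnegative, so the sum of (10) over active nodes is at least
$$-\beta_t(1-y)-O(1/Z).$$
At most $Z\zeta(k-K)$ active nodes have $e_w>0$. By (2), (3) and (6), the same sum is therefore at most
$$-\beta\alpha+O\big(y+\zeta(k-K)+1/Z\big).$$

*Inactive nodes.* These contribute nothing to $V^-$, and their terms in $V^+$ cannot increase. If the first edge checks and lands on an exposed inactive node, that node is marked. As $Ap=\beta$, their expected contribution to $\Delta V^+$ is at most
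$$-\beta\big(1-y-\alpha-\zeta(k)\big).$$

*The new node.* It is live and False with probability $\nu_t-\chi_t$, and it then contributes $D_K+A\rho^K$.

Adding the three contributions gives (8). Using (2) and (3) to replace $\nu_t$ by $\nu$, it also gives (9). ∎

### 3.3 Elimination and the proportion of True nodes

Assume $R<1$, that is, $\nu D(\beta/\gamma)<\beta$. Choose $K$ and $c>0$ with
$$\nu\big(D_K+(\beta/p)\rho^K\big)-\beta\le-2c.$$
Then choose $k_0\ge\max(J,K)$ with $CC_02^{-(k_0-K)}\le c$, and let $k\ge k_0$. None of these choices depends on $\epsilon$.

Sum (9) over time. The martingale part of $V^+$ is $o(t)$ by Lemma 4, and Lemma 5 bounds the terms $\zeta_s(k-K)$. Since $V^+\ge0$, almost surely on the event that the process never stops,
$$\liminf_{t\to\infty}\frac1t\sum_{s<t}\Big(y_s+\frac1{Z_s}\Big)\ge\frac cC. \tag{11}$$

*Proof of Theorem 1(a).* Fix an integer $N$. If $0<Z_t\le N$, then with probability at least $p/N$ the first edge checks and lands on a minimal false node. That node and the new node are marked, so $Z$ falls by at least $1$. Hence the process stops within $N$ steps with probability at least $(p/N)^N$.

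By Lévy's zero–one law, $Z_t\to\infty$ almost surely on the event that the process never stops. In the simple CKP $y_s=0$, so (11) shows that this event has probability zero. ∎

*Proof of Theorem 2(a).* The initial True node is never marked. So the process never stops, and $y_s\ge1/Z_s$. By (11), the averages of $y_s$ have lower limit at least $c/(2C)$.

Each step creates a True node with probability $\chi_s\ge(1-\epsilon)y_s^m$. Jensen's inequality and Lemma 4 give
$$\liminf_{t\to\infty} T_t/t\ge(1-\epsilon)\big(c/(2C)\big)^m\quad\text{almost surely.}\qquad∎$$

## 4. Proof of Error Survival

Assume $R>1$, and write $V=V^-$. Choose $K$ and $c\in(0,1/4]$ with $\nu D_K-\beta\ge4c$. In particular $D_K>\beta/\nu\ge1$. By (2), (3), (8) and $\chi_t\le y_t$, after enlarging $C$,
$$\mathbf E_t\Delta V\ge4c-C\big(y_t+\zeta_t(k)+1/Z_t\big). \tag{12}$$

If $M\equiv m$, **the term $\zeta_t(k)$ can be omitted from (12)**. In that case $\beta_t\le m\nu_t$ and $D_K>m$, so
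$$\nu_tD_K-\beta_t\ge\nu(D_K-m)\ge4c.$$

For constant $M$ we allow any $k\ge1$. Otherwise we take $k\ge J$ so large that $CC_02^{-k}\le c$.

### 4.1 Survival and collapse with positive probability

Put $\kappa=c/K$. In the general CKP, assume that $M\ge2$ and that $\mathbf a$ is sublinear. Choose $\theta\in[0,\kappa/(8m)]$ and $L\ge1$ with $\mathbf a(d)\le L+\theta d$ for all $d$, and define
$$Y_t=LT_t+\theta\cdot\#\{\text{edges that have landed on True nodes by time }t\}.$$
Then $Y_t$ bounds the total weight of True nodes. For uniform attachment we take $\theta=0$ and $L=1$, so that $Y_t=T_t$. In the simple CKP we put $Y_t=0$ and make no extra assumptions.

**Lemma 7 (Takeover).** *There is $\delta\in(0,1)$ with the following property. Suppose that at some time $V=n\ge1/\delta$ and $Y\le\delta^2n$. If $M$ is not constant, suppose also that $\Phi_2\le n$. Then, with conditional probability at least $1/2$, $V$ stays positive forever and only finitely many True nodes are created.*

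*Proof.* Reset the clock to zero. Let $\tau$ be the first time at which
$$V_t<c(n+t)\qquad\text{or}\qquad Y_t>\delta n(1+t/n)^{1/4}.$$
For $t<\tau$ we have $Z_t\ge V_t/K\ge\kappa(n+t)$, and hence
$$y_t\le\frac\delta\kappa(1+t/n)^{-3/4},\qquad \frac1{Z_t}\le\frac\delta\kappa. \tag{13}$$
We show that each condition ends the run with probability $O(\delta)$.

*The condition on $V$.* For small $\delta$, (13) gives $C(y_t+1/Z_t)\le c$ before $\tau$. By Lemmas 4 and 5, with probability $1-O(1/n)$ both of the following hold for all $t$:

* the martingale part of $V_t$ is at least $-c(n+t)$;
* $C\sum_{s<t}\zeta_s(k)\le c(n+t)$.

The second is needed only when $M$ is not constant. On this event, if $\tau<\infty$, then (12) gives
$$V_\tau\ge n+4c\tau-3c(n+\tau)\ge c(n+\tau).$$
So the first condition does not end the run.

*The condition on $Y$.* This concerns only the general CKP. Since $M\ge2$, we have $\chi_t\le y_t^2$. For small $\delta$, (13) gives $Ly_t\le\kappa/8$ before $\tau$. Thus
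$$\mathbf E_t\Delta Y\le Ly_t^2+\theta my_t\le\frac{\kappa y_t}4\le\frac{Y_t}{4(n+t)}.$$
Let
$$P_t=\prod_{s<t}\Big(1+\frac1{4(n+s)}\Big)\le2(1+t/n)^{1/4}.$$
Then $Y_{t\wedge\tau}/P_{t\wedge\tau}$ is a nonnegative supermartingale with initial value at most $\delta^2n$. If the second condition ends the run, this supermartingale exceeds $\delta n/2$. That has probability at most $2\delta$.

So $\mathbf P\{\tau=\infty\}\ge1/2$ for small $\delta$. On this event $V$ stays positive, and $\sum_t\chi_t\le\sum_ty_t^2<\infty$ by (13). By the conditional Borel–Cantelli lemma, only finitely many True nodes are created. ∎

*Proof of Theorems 1(b) and 2(b).* It suffices to reach a state satisfying the hypotheses of Lemma 7 with positive probability.

In the simple CKP, let $r$ be the initial node. In the general CKP, let the first step create an unchecked CF node $r$. Let each of the next $N$ steps create an unchecked CT node whose edges all land on $r$. Let one further CT node attach only to $r$ and check it. This history has positive probability.

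The last step marks $r$ and the new node. It leaves $N$ active nodes, each alone in its family and in its cluster. Thus $V=ND_K\ge N=\Phi_2$, while $Y$ is bounded independently of $N$. For large $N$, Lemma 7 applies.

For constant $M$, the argument did not use Lemma 5. It used only (P1), (P2) and the marking of $r$ in the last step. It therefore also applies to Exhaustive BFS and Parent-wise BFS, at every depth. ∎

### 4.2 Almost sure collapse

*Proof of Theorem 2(c).* Here $Z$ is the number of live nodes and $T=yZ$. Put $x=1-y$. Under uniform attachment, a tree with $j$ nodes has
$$\phi=\sum_{i=0}^{K-j}\frac{\rho^{i+1}}{j+i}\le D_K,$$
so $V\le D_KxZ$. Also, $R>1$ forces $p<1/(e^m-1)<1/2$. Since $m\ge3$, this gives $(m-1)(1-p)\ge1$.

Let $g=1-p\sigma$. As $\sigma\le x$, we have $g\ge y+(1-p)x$. Therefore
$$g^m-(1-p)xg^{m-1}\ge yg^{m-1}\ge y^m+xy^{m-1}.$$
Let $c_1=\epsilon(1-p)^m(D_K-m)>0$. Using $D_K>m$ in (8),
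$$\begin{aligned}\mathbf E_t\Delta V&\ge(1-\epsilon)D_K\big[g^m-y^m-(1-p)xg^{m-1}\big]+c_1-C/Z\\&\ge(1-\epsilon)D_K\,xy^{m-1}+c_1-C/Z.\end{aligned}$$
On the other hand $\mathbf E_t\Delta T=(1-\epsilon)y^m$. Multiplying the last display by $T=yZ\le Z$ gives
$$V\,\mathbf E_t\Delta T-T\,\mathbf E_t\Delta V\le-c_1T+C. \tag{14}$$

Let $U=T/(T+V)$. Its second derivatives in $(T,V)$ are $O((T+V)^{-2})$, and $T$ and $V$ have bounded increments. By Taylor's theorem and (14), there is $T_*$ such that whenever $T_t\ge T_*$,
$$\mathbf E_t\Delta U\le\frac{-c_1T+O(1)}{(T+V)^2}\le-\frac{c_1U^2}{2T}\le-\frac{c_1U^2}{2(t+1)}.$$
Since $T_t$ is nondecreasing and $0\le U\le1$, we get $\sum_tU_t^2/(t+1)<\infty$ almost surely on $\{T_t\to\infty\}$. On that event, $\liminf T_t/V_t=0$.

Recall that $Y_t=T_t\ge1$. So on $\{T_t\to\infty\}$ the hypotheses of Lemma 7 hold at infinitely many times. At each of them, the conditional probability of $\{T_t\to\infty\}$ is at most $1/2$. By Lévy's zero–one law, this event has probability zero. ∎

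## 5. Failure of monotonicity

We first show that $D$ grows by a power less than one. We then construct $M$ one scale at a time.

**Lemma 8.** *If $\mathbf a$ is regular, and either affine or sublinear, there are $C$ and $\delta>0$ such that $D(z)\le Cz^{1-\delta}$ for $z\ge1$.*

*Proof.* There are $L$ and $0\le\theta<h$ such that $\mathbf a(d)\le L+\theta d$ and the attachment tree has weight at least $1+hj$ after $j$ insertions. For $\mathbf a(d)=1+bd$, take $\theta=b$ and $h=1+b$. For sublinear $\mathbf a$, take $\theta=1/2$ and $h=1$.

Let $d_j$ be the degree of the initial vertex after $j$ insertions, and let $f_j=\mathbf E\{L+\theta d_j\}$. Then
$$\pi_{j+1}\le\frac{f_j}{1+hj},\qquad f_{j+1}\le\Big(1+\frac\theta{1+hj}\Big)f_j .$$
Hence $f_j=O(j^{\theta/h})$, and $\pi_n=O(n^{-\delta})$ with $\delta=\min(1/2,\,1-\theta/h)$. The claim follows from
$$\sum_{n\ge1}n^{-\delta}e^{-n/(1+z)}\le\Gamma(1-\delta)(1+z)^{1-\delta}.\qquad∎$$

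*Proof of Theorem 3.* By Theorems 1 and 2, it suffices to make $R-1$ alternate in sign. We can then take the largest of finitely many depths $k_0$.

For $i=1,\dots,n$ in turn, choose $x_i$, $w_i$ and $\ell_i$ as follows, starting from $\ell_0=4$.

* Put $B_i=3+\sum_{j<i}w_j$. Since $D$ is unbounded, we can choose $0<x_i<1/\ell_{i-1}$ with $D(1/x_i)>2B_i$.
* Choose an integer $w_i$ so large that $\ell_i=\lceil x_i^{-1}\log(2^iw_i)\rceil$ satisfies
$$\ell_i>\max(2^{i+2},1/x_i)\qquad\text{and}\qquad 2C\ell_iw_i^{-\delta}<1.$$

Then $1/4>x_1>1/\ell_1>x_2>\dots>x_n>1/\ell_n$.

Let $S=2+\sum_iw_i$. Give $M$ the value $S\ell_i$ with probability $w_i/(S\ell_i)$, and the value $2$ otherwise. Then $\mathbf P\{M=2\}\ge3/4$ and $S/2\le\mathbf E\{M\}\le S$. For $p=x/S$ with $x\le1/4$,
$$\nu\ge\tfrac12,\qquad 1\le\beta\le2+\sum_jw_je^{-x\ell_j},\qquad \tfrac x2\le\gamma\le x .$$

*Survival at $x=x_i$.* For $j\ge i$ we have $w_je^{-x_i\ell_j}\le w_je^{-x_j\ell_j}\le2^{-j}$. So $\beta\le B_i$. Also $\beta/\gamma\ge1/x_i$. Therefore
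$$R\ge\frac{D(1/x_i)}{2B_i}>1 .$$

*Elimination at $x=1/\ell_i$.* Now $(1-p)^{S\ell_i}\ge1/4$, so $\beta\ge w_i/4$ and $z=\beta/\gamma\ge w_i$. By Lemma 8,
$$R\le\frac{D(z)}{\gamma z}\le2C\ell_iw_i^{-\delta}<1 .$$

Listing these $2n$ values of $p$ in increasing order proves the theorem. ∎
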